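# ONE INEQUALITY FOR CONTEXT AND SCALE: A SHORT PROOF OF THE GEAR SELECTION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GEAR selects a classifier by a validation score that needs no group annotations. Its main theorem shows that, in an additive Gaussian model, the selected head falls short of the best linear worst-group accuracy by at most a constant times the square root of the sum of three error terms. We give a shorter, elementary proof. One pointwise inequality between odd functions handles both the context coefficient and the norm of a head. One covariance identity handles the validation weights. The hypotheses and error terms are unchanged, and the constant is no larger than the original.

## 1 INTRODUCTION

A classifier that relies on context can fail on groups in which context and label disagree. Worst-group accuracy (WGA) measures this failure (Sagawa et al., 2020), but computing it requires group annotations. GEAR (Anonymous, 2027) instead ranks candidates by combining an ordinary soft error with a difficulty-weighted one. Theorem 4.2 of that paper bounds the WGA lost by this rule.

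The only earlier proof we know is in Appendix C.3 of the same paper. It treats the weights by Gaussian covariance interpolation, a technique associated with Price (1958). It then studies a two-parameter family of logistic–Gaussian convolutions, with separate arguments for a head's context coefficient, norm, and direction.

We compare the losses *before* averaging over the Gaussian noise. For the logistic function $\sigma(t)=1/(1+e^{-t})$,

$$
1-\sigma(-t-b)-\sigma(-t+b)=\frac{e^{2t}-1}{e^{2t}+1+2e^t\cosh b}=\frac{\sinh t}{\cosh t+\cosh b}. \tag{1}
$$

The context contribution $b$ enters only through $\cosh b\ge1$. The expression is also odd in $t$, so a bound for $t\ge0$ is enough to control its Gaussian average.

The tools are classical. Attenuation of a logistic effect by a balanced covariate is familiar in biostatistics (Gail et al., 1984). Pairing $x$ with $-x$ in a Gaussian integral is used to find the sign of derivatives of expected sigmoids by Klusowski & Brinda (2016, Section 5.2), and also in the original proof. Our covariance identity is the one behind Chebyshev's association inequality (Boucheron et al., 2013, Chapter 2). From Anonymous (2027) we keep the plan of passing through a context-balanced error and an angle, together with the routine Lipschitz estimates.

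Our contributions are:

- We replace the analysis of the convolution family by one pointwise inequality.
- We replace covariance interpolation by multiplying two bounds on difference quotients.
- We recover the full theorem, including its explicit constant, without relying on any cited result.

Section 2 defines the model and the selection rule. Section 3 states the theorem, and Section 4 compares the two proofs. Appendix A contains the complete argument.

## 2 SETTING: SELECTION WITHOUT GROUP ANNOTATIONS

**Model and classifiers.** The label $Y$ is uniform on $\{-1,+1\}$. The context $E\in\{-1,+1\}$ satisfies $\mathbb P(E=Y\mid Y)=p\in(1/2,1)$. The features are

$$
Z=(Z_{\rm task},Z_{\rm context})=(Y\mu+\xi,\ E\nu+\zeta).
$$

Here $\mu,\nu\neq0$, the noise $(\xi,\zeta)\sim\mathcal N(0,\Sigma)$ is independent of $(Y,E)$, and $\Sigma=\operatorname{diag}(\Sigma_{\rm task},\Sigma_{\rm context})$ is positive definite.

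A head $f_w(z)=w^\top z$ predicts its own sign and has margin $M_f=Yf(Z)$. Let $\mathcal F=\{f_w:w\ne0\}$ and

$$
\mathrm{WGA}(f)=\min_{y,e}\mathbb P(M_f>0\mid Y=y,E=e).
$$

Heads carry the inner product

$$
\langle f_w,f_{w'}\rangle_\Sigma=w^\top\Sigma w'=\operatorname{Cov}(f_w(Z),f_{w'}(Z)\mid Y,E),
$$

with norm $\|\cdot\|_\Sigma$. We write $[x]_+=\max\{x,0\}$.

**Validation criterion.** Fix a linear reference head $f_{\rm ref}$ and parameters $\kappa\ge0$ and $\tau>0$. With the weight $\omega=\exp\{-\kappa\sigma(M_{f_{\rm ref}})\}\in[e^{-\kappa},1]$, define

$$
L_0(f)=\mathbb E\sigma(-M_f),\qquad
L_\kappa(f)=\frac{\mathbb E[\omega\,\sigma(-M_f)]}{\mathbb E\omega},\qquad
R_\tau(f)=\tau\log\frac{e^{L_0(f)/\tau}+e^{L_\kappa(f)/\tau}}2 .
$$

The smooth maximum $R_\tau$ lies between the mean and the maximum of its two inputs. If each input moves by at most $d$, so does $R_\tau$.

Replacing the expectations by class-balanced validation averages gives $\widehat R_\tau$. From a candidate set $\mathcal F_n\subseteq\mathcal F$, GEAR returns $\widehat f\in\arg\min_{f\in\mathcal F_n}\widehat R_\tau(f)$. The candidates and the reference may depend on the data. Expectations always refer to a fresh draw with these heads held fixed.

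## 3 WHEN VALIDATION SELECTS A ROBUST HEAD

As in the original paper, put

$$
p_\kappa=\frac{\mathbb E[\omega\mathbf 1\{YE=1\}]}{\mathbb E\omega},\qquad b_\kappa=p+p_\kappa-1 .
$$

**Theorem 3.1 (Selection bound; Anonymous, 2027, Theorem 4.2).** *Let $c>0$ and $g_c(Z)=c\,\mu^\top\Sigma_{\rm task}^{-1}Z_{\rm task}$. Define*

$$
\begin{aligned}
\varepsilon_{\rm fit}&=\inf_{g\in\mathcal F_n}\|g-g_c\|_\Sigma+\big[\|\widehat f\|_\Sigma-\|g_c\|_\Sigma\big]_+,\\
\varepsilon_{\rm ref}&=[b_\kappa\widehat f(0,\nu)]_++\kappa[-\langle\widehat f,f_{\rm ref}\rangle_\Sigma]_++\kappa c[f_{\rm ref}(\mu,0)]_+,\\
\varepsilon_{\rm val}&=\sup_{g\in\mathcal F_n}|\widehat R_\tau(g)-R_\tau(g)|.
\end{aligned}
$$

*There is a constant $C_{\rm model}$, determined by $\mu,\nu,\Sigma,\kappa,c$ alone, such that*

$$
\max_{f\in\mathcal F}\mathrm{WGA}(f)-\mathrm{WGA}(\widehat f)\le C_{\rm model}\sqrt{\varepsilon_{\rm fit}+\varepsilon_{\rm ref}+\varepsilon_{\rm val}} .
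$$

The proof, in Appendix A.2, works with the error $\bar L$ that a head would have if agreeing and disagreeing contexts were equally likely. Step 1 shows that a head can nearly match $g_c$ in $\bar L$ only by pointing in nearly the same direction or by having a larger norm. Step 2 expresses both validation losses as $\bar L$ plus corrections of known sign, which account for $\varepsilon_{\rm ref}$. Step 3 applies the selection rule.

## 4 DISCUSSION

Table 1 lists the arguments that the new proof removes. The original proof compares heads at the data-dependent scale $\max\{\|\widehat f\|_\Sigma,\|g_c\|_\Sigma\}$, so it needs a derivative estimate that is uniform over scales. Our pointwise inequality passes directly to the fixed scale $\|g_c\|_\Sigma$, where positivity of a single derivative is enough.

Table 1: **The analytic ingredients of the two proofs.**

| Quantity | Original proof | This proof |
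|---|---|---|
| Context coefficient | Prove unimodality of a convolution through a mixture of intervals, then differentiate in the shift | $\cosh b\ge1$ |
| Norm | Differentiate in the scale, move to an auxiliary scale, then return | $\tanh$ is increasing and 1-Lipschitz |
| Direction | Bound a convolution density from below, uniformly over scales | A positive continuous function has a positive minimum on a compact interval |
| Reference weights | Differentiate a bivariate density in its covariance, integrate by parts twice, and treat singular endpoints | Multiply two difference quotients |

Like the original theorem, the result concerns linear heads on fixed Gaussian features. Whether the three errors vanish for a particular fitting procedure is a separate question, treated in Appendices C.4 and C.5 of Anonymous (2027).

## A PROOF OF THE MAIN RESULT

### A.1 Notation and group accuracy

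Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Set

$$
\gamma=\sqrt{\mu^\top\Sigma_{\rm task}^{-1}\mu},\qquad
\Gamma=\sqrt{\gamma^2+\nu^\top\Sigma_{\rm context}^{-1}\nu},\qquad
S=\|g_c\|_\Sigma=c\gamma .
$$

Every head satisfies $\langle f,g_c\rangle_\Sigma=cf(\mu,0)$. By Cauchy–Schwarz,

$$
|f(\mu,\pm\nu)|\le\Gamma\|f\|_\Sigma. \tag{2}
$$

The variables $Y$, $A=YE$, and $N=Y(\xi,\zeta)\sim\mathcal N(0,\Sigma)$ are independent, and $M_f=f(\mu,A\nu)+f(N)$. For $f\in\mathcal F$, write

$$
r=\|f\|_\Sigma,\qquad
\rho=\frac{\langle f,g_c\rangle_\Sigma}{rS}\in[-1,1],\qquad
b=f(0,\nu),\qquad
q=\langle f,f_{\rm ref}\rangle_\Sigma .
$$

Then $U=f(N)/r$ is standard normal, and

$$
M_f=r(\gamma\rho+U)+Ab. \tag{3}
$$

The group accuracies are therefore $\Phi(f(\mu,\pm\nu)/r)=\Phi(\gamma\rho\pm b/r)$. The smaller one is at most $\Phi(\gamma)$, and both equal $\Phi(\gamma)$ for $g_c$. Hence $\max_{\mathcal F}\mathrm{WGA}=\Phi(\gamma)$. Applying Eq. (2) to $f/r-g_c/S$ and using $\Phi'\le1/\sqrt{2\pi}$ gives

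$$
\Phi(\gamma)-\mathrm{WGA}(f)\le\frac{\Gamma}{\sqrt{2\pi}}\left\|\frac fr-\frac{g_c}S\right\|_\Sigma=\Gamma\sqrt{\frac{1-\rho}{\pi}} . \tag{4}
$$

Finally, let $\ell_\pm=\mathbb E[\sigma(-M_f)\mid A=\pm1]$, and define the context-balanced error $\bar L(f)=(\ell_++\ell_-)/2$.

### A.2 Proof of Theorem 3.1: Selection bound

**Step 1: bound the angle by the balanced error.** Let

$$
h(m)=\mathbb E\tanh\frac{S(m+U)}2,\qquad k=\min_{0\le m\le\gamma}h'(m).
$$

The derivative $h'(m)=2S\,\mathbb E\sigma'(S(m+U))$ is positive and continuous. Thus $k>0$, and $k$ depends only on $c$ and $\gamma$. We show that every $f\in\mathcal F$ satisfies

$$
\frac{k\gamma}4(1-\rho)\le\bar L(f)-\bar L(g_c)+\frac\gamma4[r-S]_+ . \tag{5}
$$

By Eqs. (1) and (3),

$$
1-2\bar L(f)=\mathbb E\psi(\gamma\rho+U),\qquad \psi(x)=\frac{\sinh rx}{\cosh rx+\cosh b}.
$$

Since $\sinh t/(\cosh t+1)=\tanh(t/2)$, we have $1-2\bar L(g_c)=h(\gamma)$. The same identity gives, for $x\ge0$,

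$$
0\le\psi(x)\le\tanh\frac{rx}2\le\tanh\frac{Sx}2+\frac{[r-S]_+}2\,x. \tag{6}
$$

Each function in Eq. (6) is odd. For any continuous odd $D$ of at most linear growth,

$$
\mathbb ED(m+U)=\int_0^\infty D(x)\{\varphi(x-m)-\varphi(x+m)\}\,dx,
$$

and the factor in braces has the sign of $m$. Taking expectations at $x=\gamma\rho+U$ therefore preserves the inequalities in Eq. (6) when $\rho\ge0$ and reverses them when $\rho<0$.

In the first case, $\mathbb E\psi(\gamma\rho+U)\le h(\gamma\rho)+\gamma[r-S]_+/2$. In the second, $\mathbb E\psi(\gamma\rho+U)\le0=h(0)$. In both cases,

$$
2\{\bar L(f)-\bar L(g_c)\}+\frac\gamma2[r-S]_+
\ge h(\gamma)-h(\gamma[\rho]_+)
\ge k\gamma(1-[\rho]_+)
\ge\frac{k\gamma}2(1-\rho).
$$

This is Eq. (5).

**Step 2: express the validation losses through the balanced error.** We show that for each $f\in\mathcal F$ there are $\theta\in[0,1/4]$ and $\eta\in[0,e^\kappa/16]$ with

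$$
L_0(f)=\bar L(f)-(2p-1)\theta b,\qquad
L_\kappa(f)=\bar L(f)-(2p_\kappa-1)\theta b+\eta\kappa q. \tag{7}
$$

Because $0\le\sigma'\le1/4$, Eq. (3) gives $\ell_\pm=\bar L(f)\mp\theta b$ for some $\theta\in[0,1/4]$. Conditioning on $A$ gives

$$
L_0(f)=p\ell_++(1-p)\ell_-,\qquad
L_\kappa(f)=p_\kappa\ell_++(1-p_\kappa)\ell_-+\frac{\mathbb E\operatorname{Cov}(\omega,\sigma(-M_f)\mid A)}{\mathbb E\omega}.
$$

As $\mathbb E\omega\ge e^{-\kappa}$, it remains to show that each conditional covariance lies between $0$ and $\kappa q/16$.

Write $f_{\rm ref}(N)=(q/r)U+V$. The variables $U$ and $V$ are jointly Gaussian and uncorrelated, hence independent. Given $A=a$, the covariance therefore equals $\operatorname{Cov}(F(U),H(U))$, where

$$
F(x)=\sigma\big(-r(\gamma\rho+x)-ab\big),\qquad
H(x)=\mathbb E\exp\big\{-\kappa\sigma\big(f_{\rm ref}(\mu,a\nu)+qx/r+V\big)\big\}.
$$

The difference quotients of $F$ lie between $0$ and $-r/4$. Those of $H$ lie between $0$ and $-\kappa q/(4r)$, since $t\mapsto e^{-\kappa\sigma(t)}$ has derivative in $[-\kappa/4,0]$. Their products thus lie between $0$ and $\kappa q/16$, whatever the sign of $q$. For an independent copy $U'$ of $U$,

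$$
\operatorname{Cov}(F(U),H(U))=\tfrac12\,\mathbb E\big[\{F(U)-F(U')\}\{H(U)-H(U')\}\big].
$$

Since $\frac12\mathbb E(U-U')^2=1$, the covariance lies in the same interval. This proves Eq. (7).

**Step 3: apply the selection rule.** Set

$$
K=\max\Big\{2,\ \tfrac14e^\kappa\big(\Gamma+\sqrt{2/\pi}\big)\Big\},
$$

so that $K\ge\gamma/4$ and $K\ge e^\kappa/16$. Equation (2) gives $\mathbb E|M_f-M_g|\le(\Gamma+\sqrt{2/\pi})\|f-g\|_\Sigma$. Together with $\sigma'\le1/4$ and $\omega/\mathbb E\omega\le e^\kappa$, this shows that $L_0$, $L_\kappa$, and hence $R_\tau$ are $K$-Lipschitz in $\|\cdot\|_\Sigma$.

Now let $r,\rho,b,q$ refer to $\widehat f$. For every $g\in\mathcal F_n$,

$$
\begin{aligned}
\bar L(\widehat f)&\le R_\tau(\widehat f)+K[b_\kappa b]_++K\kappa[-q]_+,\\
R_\tau(\widehat f)&\le R_\tau(g)+2\varepsilon_{\rm val}\le R_\tau(g_c)+K\|g-g_c\|_\Sigma+K\varepsilon_{\rm val},\\
R_\tau(g_c)&\le\bar L(g_c)+K\kappa c[f_{\rm ref}(\mu,0)]_+ .
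\end{aligned}
$$

The first line follows from Eq. (7), because $R_\tau\ge(L_0+L_\kappa)/2=\bar L-\theta b_\kappa b+\eta\kappa q/2$. The second uses $\widehat R_\tau(\widehat f)\le\widehat R_\tau(g)$ and the Lipschitz bound. The third uses $R_\tau\le\max\{L_0,L_\kappa\}$ and Eq. (7) for $g_c$, which has $g_c(0,\nu)=0$ and $\langle g_c,f_{\rm ref}\rangle_\Sigma=cf_{\rm ref}(\mu,0)$.

Add the three lines, take the infimum over $g$, and substitute into Eq. (5):

$$
\frac{k\gamma}4(1-\rho)\le K(\varepsilon_{\rm fit}+\varepsilon_{\rm ref}+\varepsilon_{\rm val}).
$$

Equation (4) now gives the theorem with

$$
C_{\rm model}=2\Gamma\sqrt{\frac{K}{\pi k\gamma}},
$$

which depends only on $\mu,\nu,\Sigma,\kappa,c$. $\square$

### A.3 Comparison of the constants

The theorem needs only $k>0$. To compare the constants, we repeat an estimate from Step 2 of the original proof at the single scale $S$. Since $\sigma'$ is even,

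$$
\frac{h'(m)}{2\varphi(m)}=\int_{\mathbb R}\sigma'(y)\,e^{-y^2/(2S^2)}\cosh\frac{my}S\,dy
\ge e^{-1/2}\tanh\frac S2\ge\frac{\min\{1,S\}}4 .
$$

The first inequality restricts the integral to $|y|\le S$. The second uses $\tanh(S/2)\ge\min\{1,S\}\tanh(1/2)$ and $e^{-1/2}\tanh(1/2)>1/4$. Hence $k\ge\frac12\min\{1,S\}\varphi(\gamma)$, and

$$
C_{\rm model}\le\Gamma\sqrt{\frac{8K}{\pi\gamma\min\{1,c\gamma\}\varphi(\gamma)}} .
$$

The constant in Appendix C.3 of Anonymous (2027) is this expression with the leading factor $\Gamma$ replaced by the larger number $\gamma+\sqrt{\nu^\top\Sigma_{\rm context}^{-1}\nu}$.
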